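# HOW FAR CAN A SELF-NORMALIZED U-STATISTIC HAVE NORMAL TAILS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-degenerate U-statistic whose kernel has finite variance, we construct a statistic $Z_n$ that is asymptotically equivalent to the Studentized U-statistic and satisfies $P(Z_n\ge x)/(1-\Phi(x))\to1$ on a range governed by the lower tail of the kernel. With a suitable truncation level, the range is of order $n^{1/2-1/p}$ if the negative part of the kernel has a moment of order $p>2$. It is $[0,b\sqrt n]$, and so reaches exponentially small probabilities, if the kernel is bounded below and its first projection is not discrete. A converse shows that the exponent $1/2-1/p$ cannot be improved by any statistic that is calibrated uniformly near the underlying law and whose large values reflect a shift in the data.

**Mathematics Subject Classification.** 60F10, 62E20, 62G10.

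*Keywords and phrases.* Large deviation, moderate deviation, U-statistic, self-normalization, method of mixtures.

## 1. INTRODUCTION AND MAIN RESULTS

Consider i.i.d. observations $X,X_1,\dots,X_n$ with law $P$, and a symmetric measurable kernel $h$ of fixed degree $m\ge1$. Write
$$\theta=Eh(X_1,\dots,X_m),\qquad g(x)=Eh(x,X_2,\dots,X_m)-\theta .$$
Throughout the paper it is assumed that
$$Eh^2(X_1,\dots,X_m)<\infty,\qquad \sigma_1^2=Eg^2(X)>0. \tag{1.1}$$
Let $U_n$ be the U-statistic with kernel $h$, and let $\hat\sigma_n^2/n$ be the jackknife estimate of its variance. The Studentized statistic $T_n=\sqrt n(U_n-\theta)/\hat\sigma_n$ is asymptotically standard normal (Arvesen [1]). Standard examples are the mean, the sample variance ($h=(x_1-x_2)^2/2$), Gini's mean difference ($h=|x_1-x_2|$) and Wilcoxon's statistic ($h=1(x_1+x_2\le0)$).

Small p-values are reliable only if the normal approximation has small relative error. Lai, Shao and Wang [12] proved for $m=2$ that
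$$P(T_n\ge x)/(1-\Phi(x))\to1\quad\text{uniformly for }0\le x\le o(n^{1/6}), \tag{1.2}$$
provided that $E|g(X)|^3<\infty$ and
$$(h(x_1,\dots,x_m)-\theta)^2\le c_0\Big\{1+\sum_i g^2(x_i)\Big\}. \tag{1.3}$$
Shao and Zhou [18] extended this to every degree and gave error bounds. Wu, Yang, Zhou and Guo [22] treat maxima of many such statistics. Both papers assume (1.3), and neither goes beyond $n^{1/6}$. For $T_n$ this limit is unavoidable, since skewness destroys (1.2) at that order already for Student's statistic (Wang [21]).

For the mean of very light-tailed data, bootstrap calibration extends the range to $o(n^{1/3})$; see Jing, Feuerverger and Robinson [10]. The approximations of Jing, Shao and Zhou [11] and Borovkov [4] for Student's statistic hold at $x\asymp\sqrt n$, but they require $P$ to be known.

This leaves a basic question. If any normalization computed from the data is allowed, how far can (1.2) be extended? We show that, for upper tail probabilities, the obstruction is the lower tail of the kernel. Skewness and a heavy upper tail do no harm, and (1.3) is not needed. Lower tail probabilities are treated by replacing $h$ with $-h$.

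To define the statistic, fix $0<\gamma<1$ and a truncation level $a_n>0$, and put
$$h_n=\max(h-\theta,-a_n),\qquad N=\lfloor (n-n^{1/7})/m\rfloor,\qquad s=n-mN .$$
Split the first $mN$ observations into consecutive blocks $\mathbf X_1,\dots,\mathbf X_N$ of length $m$. Call the last $s$ observations the *pilot sample*. Let $q$ be the average of $h_n$ over the $m$-subsets of the pilot sample that contain $X_n$, clipped to $[-s,s]$. Let $\mathrm{Sym}$ denote the average over all $n!$ orderings of the whole sample, and set
$$B_n=n\int_0^{\gamma/a_n}\mathrm{Sym}\Big\{q\ln(1+\tau q)\prod_{j=1}^N\big(1+\tau h_n(\mathbf X_j)\big)\Big\}\,d\tau . \tag{1.4}$$
The function
$$\zeta(z)=\int_0^\infty u\,e^{uz-u^2/2}\,du=1+z\Phi(z)/\Phi'(z)$$
increases from $0$ to $\infty$. Our statistic is
$$Z_n=\zeta^{-1}(B_n), \tag{1.5}$$
with $\zeta^{-1}(0)=-\infty$. It is a symmetric function of the sample, and it otherwise involves only $h$, $\theta$, $\gamma$ and $a_n$.

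Put
$$H(\lambda)=E\{(1+\lambda g(X))\ln(1+\lambda g(X))\}.$$
For $0<\delta<1$, let $\mathcal P_\delta$ be the set of laws $P'$ with $|dP'/dP-1|\le\delta$ under which $h$ still has mean $\theta$. We consider two cases.

**(A)** $a_n\to\infty$, $a_n=o(\sqrt n)$ and
$$na_n^{-1}E(\theta-h-a_n)^+\to0. \tag{1.6}$$

**(B)** $a_n=a$ is constant, $h\ge\theta-a$, and the law of $g(X)$ is not concentrated on a countable set. If $m\ge3$, we also require $a\ge C_{m,\gamma}\|h-\theta\|_2$, where $C_{m,\gamma}$ is a sufficiently large constant depending only on $m$ and $\gamma$.

The last requirement can always be met by increasing $a$.

**Theorem 1.1.** *Assume (1.1). Then*
$$P(Z_n\ge x)=(1-\Phi(x))\,[1+o(1)] \tag{1.7}$$
*holds uniformly*

- *in $0\le x\le b\sqrt n/a_n$ under (A), for every $b<\gamma\sigma_1$;*
- *in $0\le x\le b\sqrt n$ under (B), for every $b<\sqrt{2H(\gamma/a)}$.*

*Under (A), (1.7) is also uniform over the laws in $\mathcal P_\delta$, for some $\delta>0$ that may depend on $b$.*

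If $E\{(h-\theta)^-\}^p<\infty$ for some $p>2$, then (A) holds with $a_n=n^{1/p}$, and the range has order $n^{1/2-1/p}$. This gives $n^{1/6}$ for $p=3$, without (1.3), and a wider range for every $p>3$.

For continuous $X$, case (B) with $a=\theta$ covers the sample variance when $EX^4<\infty$ and Gini's mean difference when $EX^2<\infty$. For Wilcoxon's statistic with continuous symmetric $X$, we have $a=1/2$ and $H(2)=\ln2-1/2$. So (1.7) holds up to $0.62\sqrt n$ if $\gamma$ is close to $1$.

An independent normal variable would satisfy (1.7) trivially, so one must also show that $Z_n$ measures evidence about $\theta$. Let $\varphi$ be any bounded function with
$$E\varphi(X)=0,\qquad E\varphi(X)g(X)>0, \tag{1.8}$$
for example a centered truncation of $g$. Put $Y_n=n^{-1/2}\sum_{i}\varphi(X_i)$.

**Theorem 1.2.** *Assume (1.1) and either (A) or (B).*

*(i) $Z_n-T_n\to0$ in probability.*

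*(ii) If $x_n\to\infty$ within the range of Theorem 1.1, then $P(Y_n\ge\epsilon x_n\mid Z_n\ge x_n)\to1$ for some $\epsilon>0$.*

*(iii) In case (B), let the data have law $(1+\mu g)P$, where $0<\mu<\gamma/a$ is fixed. Let $p_n$ be the p-value of the Neyman–Pearson test of $P$ against this law. Then $(1-\Phi(Z_n))/p_n$ is bounded in probability.*

Thus, at the alternatives in (iii), not knowing $P$ costs only a bounded factor in an exponentially small p-value. The next result limits the range of every statistic.

**Theorem 1.3.** *Assume (1.1) and (1.8), and let $a_n\to\infty$ satisfy*
$$\liminf_{n\to\infty}na_n^{-1}E(-g(X)-a_n)^+>0. \tag{1.9}$$
*For every $0<\delta<1$ there are constants $c,C>0$ and laws $P_n\in\mathcal P_\delta$ such that, for large $n$, every event $\mathcal A$ and every $y\ge0$,*
$$P(\mathcal A,\ Y_n\ge y)\le Ce^{-c\,ya_n/\sqrt n}\,P_n(\mathcal A). \tag{1.10}$$
*Consequently, suppose that a statistic $Z_n'$ satisfies (1.7) at $x=x_n$ uniformly over $\mathcal P_\delta$, and that $x_na_n/\sqrt n\to\infty$. Then $P(Y_n\ge\epsilon x_n\mid Z'_n\ge x_n)\to0$ for every $\epsilon>0$.*

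Conditions (1.6) and (1.9) match when the lower tails of $h$ and $g$ are comparable. Suppose that $\theta-h\le c_0\{1+\sum_ig^-(x_i)\}$, which is a one-sided form of (1.3), and that $P(g(X)<-y)\asymp y^{-p}$ with $p>2$. Then (1.6) holds whenever $a_n/n^{1/p}\to\infty$, while (1.9) holds for $a_n=n^{1/p}$. Hence uniform calibration together with property (ii) is attainable on any given range $o(n^{1/2-1/p})$, and is impossible when $x_n/n^{1/2-1/p}\to\infty$. For the mean of a normal population, the corresponding order is $\sqrt{n/\ln n}$.

The construction draws on several known ideas.

- For a mean, $\prod(1+\lambda g(X_i))$ is the dual form of Owen's empirical likelihood [15], which Mykland [14] treated as a parametric likelihood. Corrections that remain accurate for large deviations are known in parametric models (Skovgaard [19]).
- Integration over the parameter is Robbins' method of mixtures [17]. Evaluating an error probability under the mixture follows Lai and Siegmund [13].
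- Averaging disjoint blocks over permutations is Hoeffding's device [8]. Orthogonal expansions of permutation averages appear in Harchaoui, Liu and Pal [7] and in Han and Niles-Weed [6].
- The perturbation behind Theorem 1.3 is in the spirit of Bahadur and Savage [2].

The main difficulty for $m\ge2$ is that $g$ is unknown, and that on an event of exponentially small probability the sample does not resemble $P$. Symmetrization deals with both problems. It turns the product in (1.4) into $\prod(1+\lambda g(X_i))$ times a factor that is insensitive to a small fraction of the data. It also makes the pilot term act through its mean under $P$.

We give no rate in (1.7) and do not study the computation of $Z_n$. For $m=2$, the average in (1.4) is a weighted sum over matchings, related to those approximated by Jerrum and Sinclair [9].

Section 2 derives the theorems from one proposition, which is proved in Section 3.

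## 2. PROOFS OF THEOREMS

In case (A) we argue along an arbitrary sequence of laws in $\mathcal P_\delta$, which gives the stated uniformity. Until the proof of Theorem 1.3, $P$ and $E$ refer to the $n$th law of this sequence. In case (B), and in Theorem 1.2, the law is fixed. We take $n$ large, and the constants $c,C$ do not depend on $n$ or on the parameters $\lambda,\mu$ below.

**Centering.** Let $\beta_n=Eh_n\ge0$ and $k=h_n-\beta_n$. Then $n\beta_n/a_n\to0$. From now on, $g$ is the first projection of $k$, $\sigma^2=Eg^2$, and $H$ is defined with this $g$. Nothing changes in case (B). In case (A), $k^2$ and $g^2$ are uniformly integrable and $\liminf\sigma\ge\sigma_1-C\delta$. We choose $\delta$ so that $\gamma(\sigma_1-C\delta)>b>0$.

Substitute $\lambda=\tau/(1+\tau\beta_n)$ in (1.4). Since $1+\tau h_n=(1+\tau\beta_n)(1+\lambda k)$, we obtain $B_n=B([0,\Lambda])$, where $\Lambda\sim\gamma/a_n$ and
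$$B(I)=n\int_IM_\lambda\,d\lambda,\qquad M_\lambda=\mathrm{Sym}\Big\{D_\lambda\prod_{j=1}^N(1+\lambda k(\mathbf X_j))\Big\}. \tag{2.1}$$
Here $D_\lambda=(1+\tau\beta_n)^{N+2}q\ln(1+\tau q)$. For $\lambda\le\Lambda$, both $1+\lambda k$ and $1+\lambda g$ are at least $\eta=(1-\gamma)/2$.

Uniformly in $0<\lambda\le\Lambda$,
$$H''(\lambda)=E\frac{g^2}{1+\lambda g}\asymp1,\qquad H'(\lambda)=Eg\ln(1+\lambda g)\asymp\lambda, \tag{2.2}$$
$$0\le D_\lambda\le Cs^2\lambda,\qquad ED_\lambda=(1+o(1))H'(\lambda). \tag{2.3}$$
The last relation holds because $\|q-g(X_n)\|_2\to0$, while $y\ln(1+\tau y)$ has derivative $O(\tau|y|)$ on $\{1+\tau y\ge\eta\}$. Uniform integrability also gives $H''(\lambda)=\sigma^2+o(1)$ as $\lambda\to0$. So in both cases the range in Theorem 1.1 satisfies
$$x^2/2\le(1-c)\,nH(\Lambda). \tag{2.4}$$

**Conjugate laws.** For $0\le\mu\le\Lambda$, put
$$Q_\mu=(1+\mu g)P,\quad f_\mu=\ln(1+\mu g),\quad L_\mu=\sum_{i=1}^nf_\mu(X_i),\quad v_\mu=\max(1,\mu\sqrt n).$$
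Write $E_\mu$ for expectation when the observations are i.i.d. with law $Q_\mu$. The likelihood ratio of this model with respect to $P$ is $e^{L_\mu}$, and $E_\mu L_\mu=nH(\mu)$. We have
$$|f_\mu|\le C\mu|g|,\qquad(1+\mu g)f_\mu^2e^{|f_\mu|/2}\le C\mu^2g^2. \tag{2.5}$$
Thus $(f_\mu/\mu)^2$ is uniformly integrable under $Q_\mu$. On $\{|g|\le K\}$, $f_\mu/\mu$ is a bi-Lipschitz function of $g$. Its variance is therefore bounded below under $P$, and hence under $Q_\mu\ge\eta P$.

The block law $(1+\lambda k)P^m$ has all its one-dimensional marginals equal to $Q_\lambda$, and it dominates $\eta P^m$. If $v_\mu\to\infty$ and $\lambda=\mu+O(n^{-1/2})$, then uniformly
$$(1+\lambda k)/(1+\mu k)=1+O(1/v_\mu). \tag{2.6}$$

We need a version of Stone's local limit theorem [20]. Let $v_\mu\to\infty$. Let $\xi$ be either $f_\mu(X)$ under $Q_\mu$, or $\sum_{i\le m}f_\mu(X_i)$ under the block law with $\lambda=\mu+O(n^{-1/2})$. Let $S$ be a sum of independent copies of $\xi$, their number being of order $n$. Then $V=(\mathrm{Var}\,S)^{1/2}\asymp v_\mu$, and for every continuous compactly supported $\chi$,
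$$\sup_y\Big|V\,E\chi(S-y)-\Phi'\Big(\frac{y-ES}{V}\Big)\int\chi\Big|\to0. \tag{2.7}$$

To prove (2.7), we first note that $|Ee^{iu\xi}|\le e^{-c_T\mu^2u^2}$ for $|u|\le T$, for every fixed $T$. When $|u|\mu\le c$, this follows from Taylor's formula and uniform integrability. The remaining values occur, for large $n$, only in case (B) with $\mu$ and $|u|$ bounded away from zero. There
$$|Ee^{iu\xi}|\le1-\eta+\eta\Big|\int e^{iuf_\mu}dP\Big|<1,$$
because $f_\mu(X)$ is not discrete, and compactness makes the bound uniform. Lindeberg's theorem, Fourier inversion and dominated convergence now give (2.7) for integrable $\chi$ with compactly supported Fourier transform. The general case follows by bounding $\chi$ above and below by such functions.

The following proposition compares $B(I)$ with the likelihood ratio $e^{L_\mu}$.

**Proposition 2.1.** *Fix $A\ge1$. Let $\mu\in[0,\Lambda]$, and let $I$ be a subinterval of $[0,\Lambda]\cap[\mu-A/\sqrt n,\mu+A/\sqrt n]$. Put*
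$$R=B(I)\,e^{-L_\mu}/v_\mu,\qquad R_\epsilon=E_\mu(R\mid X_i,\ i>\epsilon n).$$
*Then, for all real $y$ and $0<\epsilon<1$,*
$$E_\mu\big(1+R^{3/2};\ y\le L_\mu\le y+1\big)\le\frac{C_A}{v_\mu}\exp\Big(-\frac{|y-nH(\mu)|}{16v_\mu}\Big), \tag{2.8}$$
$$E_\mu\big(|R-R_\epsilon|;\ y\le L_\mu\le y+1\big)\le C_A\sqrt\epsilon/v_\mu. \tag{2.9}$$
*Moreover,*
$$\sup_{0<\lambda\le A/\sqrt n}E\,\big|M_\lambda/\lambda-\sigma^2e^{L_\lambda}\big|^2\to0. \tag{2.10}$$
*Finally, in case (B), if $\mu\in(0,\Lambda)$ is fixed and $I=[\mu-A/\sqrt n,\mu+A/\sqrt n]$, then $1/R$ is bounded in probability under $Q_\mu$.*

We draw two consequences before proving the theorems. For real $t$, put $t'=t-\ln v_\mu$ and define a measure on $\mathbb R\times[0,\infty)$ by
$$\nu_n(\cdot)=v_\mu\,Q_\mu\big((L_\mu-t',R)\in\cdot\,\big).$$
For $1/2\le y\le1$, a change of measure gives
$$e^tP(B(I)\ge ye^t)=\int e^{-u}\,1(re^u\ge y)\,\nu_n(du,dr). \tag{2.11}$$
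The integrand is at most $Ce^{-|u|/2}(1+r^{3/2})$. By (2.8), the strip $j\le u<j+1$ therefore contributes at most
$$C_A\,e^{-|j|/2}\exp\big(-|t'+j-nH(\mu)|/(16v_\mu)\big). \tag{2.12}$$
Summing over $j$ and using $\ln v_\mu\le v_\mu$, we get the first consequence:
$$P(B(I)\ge e^t)\le C_A\,e^{-t}\exp\big(-|t-nH(\mu)|/(16v_\mu)\big). \tag{2.13}$$

Now let $0\le t\le nH(\Lambda)$. Choose $\mu$ so that $nH(\mu)=t$, and set
$$I_A=[0,\Lambda]\cap[\mu-A/\sqrt n,\mu+A/\sqrt n]$$
for an integer $A\ge3$. Cover the rest of $[0,\Lambda]$ by the nonempty cells
$$J_j=[0,\Lambda]\cap\big(\mu+[j,j+1]/\sqrt n\big),\qquad |j|\ge A,$$
and pick $\mu_j\in J_j$. By (2.2),
$$|t-nH(\mu_j)|\ge cn|\mu_j^2-\mu^2|\ge c|j|v_{\mu_j}.$$
Apply (2.13) at $\mu_j$ with $A=1$. For $0<\epsilon<1$, it yields
$$P\big(B(J_j)\ge\epsilon e^t/j^2\big)\le Ce^{-t}(j^2/\epsilon)^2e^{-c|j|}.$$
Since $\sum_{|j|\ge3}j^{-2}<1$, we obtain the second consequence:
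$$P\big(B_n-B(I_A)\ge\epsilon e^t\big)\le C\epsilon^{-2}e^{-cA}\,e^{-t}. \tag{2.14}$$

*Proof of Theorem 1.1.* It suffices to consider sequences $x=x_n$ in the stated range that are bounded or tend to infinity.

**Step 1: bounded $x$.** Let $S_n=\sum_ig(X_i)/(\sigma\sqrt n)$, which is asymptotically standard normal. In probability, $\max_i|g(X_i)|/\sqrt n\to0$ and $n^{-1}\sum_ig^2(X_i)-\sigma^2\to0$. Hence
$$L_{u/\sqrt n}=u\sigma S_n-u^2\sigma^2/2+o_P(1)$$
uniformly in $0\le u\le A$. By (2.10),
$$B([0,A/\sqrt n])=\int_0^{\sigma A}u\,e^{uS_n-u^2/2}\,du+o_P(1).$$
Use (2.14) with $t=0$ and let $A\to\infty$. This gives $B_n=\zeta(S_n)+o_P(1)$, and so
$$Z_n=S_n+o_P(1). \tag{2.15}$$
This proves (1.7) for bounded $x$.

Suppose now that $x\to\infty$, and put $t=\ln\zeta(x)\sim x^2/2$. Since $\zeta(x)(1-\Phi(x))\to1$, we have to show that
$$e^tP(B_n\ge e^t)\to1. \tag{2.16}$$
Let $nH(\mu)=t$. By (2.2) and (2.4), $v_\mu\asymp x$ and $\Lambda-\mu\ge c\Lambda$. So, for fixed $A$ and large $n$, $I=I_A$ is the full interval $[\mu-A/\sqrt n,\mu+A/\sqrt n]$. By (2.8), every subsequence has a further subsequence along which $\nu_n$ converges vaguely to a measure $\nu$. We work along such a subsequence.

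**Step 2: $\nu$ is a product measure.** Consider a test function $\chi(u)\psi(r)$, where $\chi$ and $\psi$ are Lipschitz and compactly supported. By (2.9), replacing $R$ with $R_\epsilon$ changes its $\nu_n$-integral by $O(\sqrt\epsilon)$.

After this replacement, condition on $X_i$, $i>\epsilon n$, and apply (2.7) to the sum of the other terms of $L_\mu$. As $V\to\infty$, a fixed translation of $\chi$ changes the integral by $o(1)$. Letting $\epsilon\to0$ shows that $\nu$ is invariant under translations in $u$. Hence $\nu(du,dr)=du\,\nu_0(dr)$ for some measure $\nu_0$.

The curve $re^u=y$ is $\nu$-null. The bounds (2.8) and (2.12) control large $r$ and large $|u|$. So (2.11) gives
$$e^tP(B(I)\ge ye^t)\to y^{-1}\int r\,\nu_0(dr). \tag{2.17}$$

**Step 3: the constant.** Take a continuous compactly supported $\chi$ with $\int\chi=1$. By (2.8), $\int r\,d\nu_0$ is the limit of
$$\begin{aligned}\int r\chi(u)\,d\nu_n&=E\{B(I)\chi(L_\mu-t')\}\\&=n\int_IE\Big\{D_\lambda\prod_{j}(1+\lambda k(\mathbf X_j))\,\chi(L_\mu-t')\Big\}d\lambda .\end{aligned} \tag{2.18}$$
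The operator $\mathrm{Sym}$ has disappeared because $L_\mu$ is symmetric.

Write $\lambda=\mu+u/\sqrt n$, and consider the probability measure with density $(D_\lambda/ED_\lambda)\prod_j(1+\lambda k(\mathbf X_j))$. Under it, the blocks are i.i.d. and independent of the pilot sample. By (2.3) and (2.5), the pilot part of $L_\mu$ has absolute mean at most $Cs^3\mu=o(v_\mu)$. The block part has mean
$$mN\int f_\mu\,dQ_\lambda=mN\{H(\mu)+(\lambda-\mu)H'(\mu)\}=t'+u\sqrt nH'(\mu)+o(v_\mu).$$
By (2.6), its standard deviation is $(1+o(1))V$, where $V\asymp v_\mu$ is the value at $\lambda=\mu$.

Set $\omega_n=\sqrt nH'(\mu)/V$. This number lies between two positive constants that do not depend on $A$. By (2.2) and (2.3), $ED_\lambda=(1+o(1))H'(\mu)$ on $I$. Applying (2.7) conditionally on the pilot sample, we find that (2.18) equals
$$\int_{-A}^A\omega_n\Phi'(\omega_nu)\,du+o(1).$$
Therefore
$$2\Phi(cA)-1\le\int r\,d\nu_0\le1 .$$

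Combine this with (2.17), for $y=1$ and $y=1-\epsilon$, and with (2.14). Every limit point of $e^tP(B_n\ge e^t)$ then lies in
$$\big[\,2\Phi(cA)-1,\ (1-\epsilon)^{-1}+C\epsilon^{-2}e^{-cA}\,\big].$$
Letting $A\to\infty$ and then $\epsilon\to0$ proves (2.16). $\square$

*Proof of Theorem 1.2.* (i) The truncated projection converges in $L^2$ to the original one. Hoeffding's projection and the consistency of the jackknife [1] give $T_n=S_n+o_P(1)$. Now use (2.15).

(ii) Keep the notation of the last proof. Put
$$\bar Y=Y_n-\sqrt n\,\mu E\varphi g=Y_n-E_\mu Y_n .$$
By (2.12) and (2.14),
$$e^tP(B_n\ge e^t,\ |L_\mu-t'|>K)\le Ce^{-cA}+C_Ae^{-K/2}.$$
A change of measure and Lemma 3.1 below, applied to $\bar Y$, give
$$e^tP(|\bar Y|>K',\ |L_\mu-t'|\le K)\le CKe^K/K'^2\qquad(K\ge1).$$
Choose $A$, then $K$, then $K'$ large. By (2.16), $\bar Y$ is bounded in probability conditionally on $Z_n\ge x_n$. Since $\sqrt n\mu\asymp x_n\to\infty$ and $E\varphi g$ has a positive limit, (ii) follows.

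(iii) The function $\zeta(1-\Phi)$ is bounded, so
$$1-\Phi(Z_n)\le C/B_n\le Ce^{-L_\mu}/(R\sqrt n).$$
On the other hand, for $|y-nH(\mu)|\le K\sqrt n$, (2.7) gives
$$P(L_\mu\ge y)\ge e^{-y-1}Q_\mu(y\le L_\mu\le y+1)\ge c_Ke^{-y}/\sqrt n .$$
The p-value $p_n$ is the left side evaluated at the observed $L_\mu$. Under $Q_\mu$, both $(L_\mu-nH(\mu))/\sqrt n$ and $1/R$ are bounded in probability. This proves (iii). $\square$

*Proof of Theorem 1.3.* Here $P$ and $g$ have their original meaning. Let
$$\mathcal D=\{g<-a_n\},\qquad \ell_n=E(-g;\mathcal D).$$
Then $\ell_n\ge a_nP(\mathcal D)$. By (1.9), $ca_n/n\le\ell_n\le\sigma_1^2/a_n$, and in particular $a_n=O(\sqrt n)$.

Put $\epsilon'=\alpha a_n/(n\ell_n)$, where $\alpha>0$ is so small that $\epsilon'\le\delta/2$. Note that $\epsilon'P(\mathcal D)\le\alpha/n$. For small $\epsilon>0$, let
$$u=\epsilon\varphi+\epsilon'\{1_{\mathcal D}-P(\mathcal D)\}.$$
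Then $Eu=0$, $|u|\le\delta$ and $Eu^2\le C(\epsilon^2+1/n)$. Expand $\prod_{i\le m}(1+u(X_i))$ and apply the Cauchy–Schwarz inequality to the terms of degree at least two. This shows that the mean of $h-\theta$ under $(1+u)P$ is
$$m\big(\epsilon\,E\varphi g-\alpha a_n/n\big)+O(\epsilon^2+1/n).$$
This mean is continuous in $\epsilon$. Since $a_n\to\infty$ and $a_n/n\to0$, it vanishes at some $\epsilon\asymp a_n/n$. For that $\epsilon$, the law $P_n=(1+u)P$ belongs to $\mathcal P_\delta$.

As $u\ge\epsilon\varphi-\alpha/n$, every sample satisfies
$$\sum_{i=1}^n\ln(1+u(X_i))\ge\epsilon\sqrt n\,Y_n-C(1+n\epsilon^2)\ge\epsilon\sqrt n\,Y_n-C .$$
This proves (1.10). For the last assertion, take $\mathcal A=\{Z'_n\ge x_n\}$ and note that $P_n(\mathcal A)/P(\mathcal A)\to1$. $\square$

## 3. PROOF OF PROPOSITION 2.1

Fix $\mu$ and write $Q,L,v$ for $Q_\mu,L_\mu,v_\mu$. Unless stated otherwise, norms are $L^2$ norms under products of $Q$. A square integrable function $F$ of the sample has the orthogonal Hoeffding decomposition $F=\sum_{J\subset\{1,\dots,n\}}F_J$. Here $F_J$ depends only on $(X_i)_{i\in J}$ and has mean zero in each of these variables. Put $F^{(d)}=\sum_{|J|=d}F_J$.

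The first lemma shows that an $L^2$ bound survives conditioning on the value of $L$, provided the components of high order are small.

**Lemma 3.1.** *For every real $y$,*
$$\big\{E_\mu(F^2;\ y\le L\le y+1)\big\}^{1/2}\le Cv^{-1/2}\sum_{d=0}^n(d+1)\|F^{(d)}\|, \tag{3.1}$$
$$Q(y\le L\le y+1)\le Cv^{-1}\exp\big(-|y-nH(\mu)|/(4v)\big). \tag{3.2}$$

*Proof.* Inequality (3.1) is trivial if $v=1$, so let $v=\mu\sqrt n$. By the remarks after (2.5), $f_\mu(X)$ falls in any interval of length $c\mu$ with $Q$-probability at most $1-c$. By the Kolmogorov–Rogozin inequality [16], a sum of $j$ independent copies falls in such an interval with probability at most $C/\sqrt j$. It therefore falls in a unit interval with probability at most
$$C/(\mu\sqrt j). \tag{3.3}$$

For $d<n$, split the indices into $d+1$ groups, each of size at least $n/(2d+2)$. Every set of $d$ indices misses some group. Sorting the $F_J$ by the first group missed, we can write $F^{(d)}=\sum_{l=0}^dF_l$, where the $F_l$ are orthogonal and $F_l$ does not depend on group $l$. Integrating first over that group and using (3.3), we get
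$$E_\mu\big((F^{(d)})^2;\ y\le L\le y+1\big)\le(d+1)\sum_l\frac{C\sqrt{d+1}}{v}\|F_l\|^2=\frac{C(d+1)^{3/2}}{v}\|F^{(d)}\|^2 .$$
For $d=n$, the same bound holds because $v\le C\sqrt n$. Minkowski's inequality gives (3.1).

By (2.5),
$$E_\mu\exp\{u(f_\mu(X)-H(\mu))\}\le e^{Cu^2\mu^2},\qquad |u|\le1/2.$$
Split $L$ into two halves and take $u=\pm1/(2v)$. Each half deviates from its mean by at least $z$ with probability at most $Ce^{-z/(2v)}$. On the event in (3.2), one half deviates by at least $(|y-nH(\mu)|-1)/2$. Given that half, the other must fall in a unit interval, which has probability at most $C/v$. This proves (3.2). $\square$

**Lemma 3.2.** *There is $\rho<1$ such that, for $\lambda\in[0,\Lambda]$ with $|\lambda-\mu|\le A/\sqrt n$, the variable $F=M_\lambda e^{-L}$ satisfies*
$$\|F^{(d)}\|\le C_A\,\lambda\,\rho^d,\qquad0\le d\le n. \tag{3.4}$$

*Proof.* Let $w=1/(1+\mu g)\le1/\eta$. Then $F=\mathrm{Sym}\,G$, where
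$$G=\Pi\prod_{j=1}^NW(\mathbf X_j),\qquad\Pi=D_\lambda\prod_{i>mN}w(X_i),\qquad W=(1+\lambda k)\prod_{i=1}^mw(x_i).$$
Write the Hoeffding decomposition of $W$ as $1+\sum_{J\ne\emptyset}\kappa_{|J|}(x_J)$. Since $wQ=P$, we have
$$\kappa_1=(\lambda-\mu)gw,\qquad\|\kappa_1\|\le C_A/\sqrt n. \tag{3.5}$$
For the same reason, (2.3) gives
$$\Pi_\emptyset=ED_\lambda\le C\lambda,\qquad \|\Pi_J\|\le\|E_\mu(\Pi\mid X_i,\ i\in J)\|\le Cs^2\lambda\eta^{-|J|}.$$
Hence, coefficient by coefficient,
$$\sum_J\|\Pi_J\|z^{|J|}\le C\lambda\exp(s^3z/\eta), \tag{3.6}$$
and we recall that $s^3=o(\sqrt n)$.

The factors of $G$ depend on disjoint sets of variables, so each $G_J$ is a product of their components. Thus
$$\sum_J\|G_J\|z^{|J|}=\Big(\sum_J\|\Pi_J\|z^{|J|}\Big)\Big(1+\sum_{l=1}^m\binom ml\|\kappa_l\|z^l\Big)^N. \tag{3.7}$$
Let $\tilde G_J$ be $G_J$ symmetrized in its own $d=|J|$ arguments. Then $\mathrm{Sym}\,G_J$ is the average of $\binom nd$ orthogonal copies of $\tilde G_J$. Therefore
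$$\|F^{(d)}\|\le\binom nd^{-1/2}\sum_{|J|=d}\|\tilde G_J\|\le(d/n)^{d/2}\sum_{|J|=d}\|G_J\|. \tag{3.8}$$

**Case (A), and case (B) with $m\ne2$.** If $\Lambda^2Ek^2\le1$, then
$$\|W-1\|^2\le\eta^{-m}E\Big(1+\lambda k-\prod_{i\le m}(1+\mu g(X_i))\Big)^2\le C\Lambda^2Ek^2,$$
where $C$ depends only on $m$ and $\gamma$. Consequently
$$\|\kappa_l\|\le2^{-m-1}e^{-2m},\qquad 2\le l\le m. \tag{3.9}$$
This holds in case (A) because $\Lambda\to0$, and in case (B) with $m\ge3$ by the choice of $C_{m,\gamma}$. For $m=1$ there is nothing to check.

For $d\ge1$, take $z=e^2\sqrt{d/n}$. By (3.5), (3.6) and (3.9), the right side of (3.7) is at most $C\lambda\exp(C_A\sqrt d+d/2)$. Then (3.8) gives
$$\|F^{(d)}\|\le C\lambda\exp(C_A\sqrt d-3d/2),$$
which implies (3.4). The case $d=0$ follows from (2.3).

**Case (B) with $m=2$.** Regard $\kappa_2$ as a Hilbert–Schmidt operator on the centered functions in $L^2(Q)$. When $\lambda=\mu$,
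$$\langle\psi,\kappa_2\psi\rangle=E\psi(Y)\psi(Y'),$$
where $(Y,Y')$ has law $(1+\mu k)P^2$, whose marginals are both $Q$. So all eigenvalues lie in $[-1,1]$. An eigenvalue $\pm1$ would force $\psi(Y)=\pm\psi(Y')$ almost surely. Since the law of $(Y,Y')$ dominates $\eta P^2$, $\psi$ would then be constant, and hence zero. By compactness, the operator norm is less than $1$.

Under the isometry $\psi\mapsto\psi w^{-1/2}$ from $L^2(Q)$ to $L^2(P)$, the kernel becomes
$$(1+\mu k)(w\otimes w)^{1/2}-(w\otimes w)^{-1/2}.$$
By dominated convergence, this is continuous in $\mu\in[0,\Lambda]$ as an element of $L^2(P^2)$. Moving $\lambda$ by $O(n^{-1/2})$ changes $\kappa_2$ by $O(n^{-1/2})$ in norm. So the eigenvalues $\alpha_i$ of $\kappa_2$ satisfy, uniformly,
$$\sup_i|\alpha_i|\le\rho_0<1,\qquad\sum_i\alpha_i^2\le C .$$

Let $K_r$ be the symmetrization of $\kappa_2^{\otimes r}$ in its $2r$ arguments. Expanding in eigenfunctions gives
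$$\binom{2r}r\|K_r\|^2=\sum_{r_1+r_2+\dots=r}\ \prod_i\binom{2r_i}{r_i}\alpha_i^{2r_i},$$
that is,
$$\sum_{r\ge0}\binom{2r}r4^{-r}\|K_r\|^2z^r=\prod_i(1-z\alpha_i^2)^{-1/2}.$$
The product is uniformly bounded for some fixed $z>1$, and $\binom{2r}r4^{-r}\ge1/(2r+1)$. Hence $\|K_r\|\le C\rho_1^r$ for some $\rho_1<1$.

A set $J$ of size $d$ consists of $r$ whole blocks and $j=d-2r$ further indices. Suppose that $l$ of the further indices lie in blocks, and that the others form a subset $J'$ of the pilot sample. Symmetrizing first over the $r$ whole blocks shows that
$$\|\tilde G_J\|\le C\rho_1^r\,\|\kappa_1\|^l\,\|\Pi_{J'}\|.$$
By (3.5) and (3.6), the sum of $\|\kappa_1\|^l\|\Pi_{J'}\|$ over all choices of the further indices is at most $C\lambda(C_A\sqrt n)^j/j!$. Given these indices, the number of choices of the whole blocks is
$$\binom{N-l}r\le\binom{2N-2l}{2r}^{1/2}\le\binom{n-j}{2r}^{1/2}.$$
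Now $\binom{n-j}{2r}/\binom nd=\binom dj/\binom nj$ and $\binom nj\ge(n/j)^j$. The first inequality in (3.8) therefore gives
$$\|F^{(d)}\|\le C\lambda\sum_{2r+j=d}\rho_1^r\binom dj^{1/2}\frac{C_A^j}{\sqrt{j!}} .$$
Finally, $\binom dj\le(1+\epsilon)^{2r}(1+1/\epsilon)^j$ for every $\epsilon>0$. Choosing $\epsilon$ with $(1+\epsilon)\rho_1<1$ proves (3.4). $\square$

*Proof of Proposition 2.1.* Since $n\int_I\lambda\,d\lambda\le C_Av$, Lemma 3.2 gives
$$\|R^{(d)}\|\le C_A\rho^d. \tag{3.10}$$
By (3.1), $E_\mu(R^2;\ y\le L\le y+1)\le C_A/v$. Hölder's inequality with exponents $4/3$ and $4$, together with (3.2), now gives (2.8).

The variable $R-R_\epsilon$ is the sum of those $R_J$ for which $J$ meets $[1,\epsilon n]$. At most a fraction $d\epsilon$ of the sets of size $d$ do so, and $R$ is symmetric. Hence
$$\|(R-R_\epsilon)^{(d)}\|^2\le d\epsilon\,\|R^{(d)}\|^2 .$$
Now (2.9) follows from (3.1), (3.2), (3.10) and the Cauchy–Schwarz inequality.

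To prove (2.10), take $\mu=0$. Then $F=M_\lambda$, $\kappa_1=\lambda g$ and $\|\kappa_l\|\le C\lambda$ for all $l$. Fix $d$ and use (3.6)–(3.8) with $z=n^{-1/2}$. The sets $J$ that meet the pilot sample, or meet some block twice, contribute $o(\lambda)$ in norm to $F^{(d)}$. The remaining sets contribute
$$ED_\lambda\cdot m^d\binom Nd\binom nd^{-1}\,(e^{L_\lambda})^{(d)} .$$
Here $ED_\lambda\sim\sigma^2\lambda$, the combinatorial factor tends to $1$, and $\|(e^{L_\lambda})^{(d)}\|\le C_A^d/\sqrt{d!}$. Together with (3.4), which controls large $d$, this proves (2.10).

For the last assertion, fix $\mu$ in case (B) and write $\lambda=\mu+u/\sqrt n$. Let $\mathcal K$ be $(m-1)\kappa_2$ evaluated at $\lambda=\mu$, with $\mathcal K=0$ if $m=1$. By the proof of Lemma 3.2, $\mathcal K$ is Hilbert–Schmidt with operator norm less than $1$.

For fixed $d$, taking $z=n^{-1/2}$ again shows that the sets $J$ meeting the pilot sample, or meeting some block three times, contribute $o(1)$ to $F^{(d)}$. The number of sets that meet $r$ blocks twice and $l$ blocks once is asymptotic to
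$$\frac{n^{r+l}}{r!\,l!}\Big(\frac{m-1}2\Big)^r .$$
By the theorem of Dynkin and Mandelbaum [5], completely degenerate U-statistics with square integrable kernels of degrees $d$, multiplied by $n^{d/2}$, converge jointly in law to the multiple Wiener integrals $\mathcal I_d$ of those kernels. With (3.5) and (3.10), it follows that $R$ converges in law to $\mu^{-1}H'(\mu)\int_{-A}^A\mathcal E_u\,du$, where
$$\mathcal E_u=\sum_{r,l\ge0}\frac1{r!\,l!}\,\mathcal I_{2r+l}\big((\mathcal K/2)^{\otimes r}\otimes(ugw)^{\otimes l}\big).$$
This series, grouped by degree, converges in $L^2$ by (3.4).

For every centered $\psi\in L^2(Q)$, termwise integration gives
$$E\big(\mathcal E_u\,e^{\mathcal I_1(\psi)}\big)=\exp\Big\{u\langle gw,\psi\rangle+\tfrac12\langle\psi,(1+\mathcal K)\psi\rangle\Big\}.$$
So $\mathcal E_u$ is the density of the Gaussian law with mean $ugw$ and covariance $1+\mathcal K$ with respect to the standard one. The mean belongs to $L^2(Q)$, $\mathcal K$ is Hilbert–Schmidt, and $1+\mathcal K$ is invertible. By the Feldman–Hájek theorem [3], the two laws are equivalent. Thus $\mathcal E_u>0$ almost surely for each $u$, and the limit of $R$ is almost surely positive. Hence $1/R$ is bounded in probability. $\square$

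## REFERENCES

[1] J.N. Arvesen, Jackknifing U-statistics. *Ann. Math. Statist.* **40** (1969) 2076–2100.

[2] R.R. Bahadur and L.J. Savage, The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** (1956) 1115–1122.

[3] V.I. Bogachev, *Gaussian Measures*. American Mathematical Society, Providence (1998).

[4] K. Borovkov, On large deviation probabilities for self-normalized sums of random variables. arXiv:2501.12480 (2025).

[5] E.B. Dynkin and A. Mandelbaum, Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.* **11** (1983) 739–745.

[6] Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures. arXiv:2408.09341 (2024).

[7] Z. Harchaoui, L. Liu and S. Pal, Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* **30** (2024) 1945–1970.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963) 13–30.

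[9] M. Jerrum and A. Sinclair, Approximating the permanent. *SIAM J. Comput.* **18** (1989) 1149–1178.

[10] B.-Y. Jing, A. Feuerverger and J. Robinson, On the bootstrap saddlepoint approximations. *Biometrika* **81** (1994) 211–215.

[11] B.-Y. Jing, Q.-M. Shao and W. Zhou, Saddlepoint approximation for Student's t-statistic with no moment conditions. *Ann. Statist.* **32** (2004) 2679–2711.

[12] T.L. Lai, Q.-M. Shao and Q. Wang, Cramér type moderate deviations for Studentized U-statistics. *ESAIM Probab. Stat.* **15** (2011) 168–179.

[13] T.L. Lai and D. Siegmund, A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.* **5** (1977) 946–954.

[14] P.A. Mykland, Dual likelihood. *Ann. Statist.* **23** (1995) 396–421.

[15] A.B. Owen, Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** (1988) 237–249.

[16] V.V. Petrov, *Limit Theorems of Probability Theory*. Oxford University Press, Oxford (1995).

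[17] H. Robbins, Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** (1970) 1397–1409.

[18] Q.-M. Shao and W.-X. Zhou, Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* **22** (2016) 2029–2079.

[19] I.M. Skovgaard, An explicit large-deviation approximation to one-parameter tests. *Bernoulli* **2** (1996) 145–165.

[20] C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** (1965) 546–551.

[21] Q. Wang, Limit theorems for self-normalized large deviation. *Electron. J. Probab.* **10** (2005) 1260–1285.

[22] W. Wu, B. Yang, W.-X. Zhou and X. Guo, Cramér-type moderate deviations for high-dimensional U-statistics. arXiv:2612.09435 (2026).
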